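# Bounds on the complexity of hypotheses for pure private learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Beimel, Brenner, Kasiviswanathan and Nissim showed that, under pure differential privacy, point functions on $\{0,1\}^d$ require $\Theta(d)$ samples to learn properly and $O(1)$ samples to learn improperly. We ask how simple the hypotheses achieving such a saving can be. Our results concern pure privacy with constant accuracy, confidence and privacy parameters. They use no computational assumptions.

We first show that saving samples can force the largest possible increase in VC-dimension. For $\log d\le k\le d$, there is a class of VC-dimension at most two, over a domain of size $2^d$, that is privately learnable from $O(k)$ samples. Yet every private learner for it with $o(d)$ samples needs a hypothesis class of VC-dimension $\Omega(k)$. An explicit class, the paths in a Ramanujan graph, has the same property up to a logarithmic factor, which disappears for sample-optimal learners.

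We then determine the private sample complexity of point functions for standard hypothesis classes. It is $\Theta(d)$ for halfspaces and $\Theta(\log d)$ for functions of two halfspaces. It is $\Theta(1+d/\log^{r-1}s)$ for circuits of constant depth $r\ge2$ and size $s\ge d^2$. For De Morgan formulas of size $d\le L\le d^2$, it is $d^2/L$ up to a polylogarithmic factor.

**Keywords** Differential privacy · Improper learning · VC-dimension · Circuit complexity

## 1 Introduction

Suppose that an analyst must publish a classifier trained on a few sensitive records, and knows that the true labeling rule is simple. Without a privacy requirement, she can publish a rule of the same simple form. With one, she may need far fewer records if she publishes something else. How complicated does the published classifier have to be?

Kasiviswanathan et al. (2011) proved that a finite class $\mathcal C$ can be learned properly, with pure differential privacy, from $O(\log|\mathcal C|)$ samples. Beimel et al. (2014) showed that this bound is tight for the class $\mathtt{POINT}_d$ of point functions, and that an improper learner needs only $O(1)$ samples. They also began the study of our question, by proving that a learner for points with $o(d)$ samples must output hypotheses that accept exponentially many inputs.

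A hypothesis can accept many inputs and still be simple, as the function $h(x)=x_1$ shows. Their result therefore leaves room for two improvements. Every class of small VC-dimension might have a sample-optimal private learner whose hypothesis class has only slightly larger VC-dimension. The constant-sample learner for points might also be implemented with halfspaces, shallow circuits or formulas of nearly linear size, each of which can express a point. We rule out both improvements and give matching or nearly matching upper bounds.

### 1.1 Our contributions

In this overview the accuracy, confidence and privacy parameters are constants. The lower bounds apply to learners of unlimited running time. Table 1 lists the results.

**Table 1** Sample complexity under pure privacy, over a domain of size $2^d$

| Concept class | Hypothesis class | Sample complexity |
|---|---|---|
| Class of Theorem 3.3, $\log d\le k\le d$ | A suitable class of VC-dimension $O(k)$ | $O(k)$ |
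| | Any class of VC-dimension $o(k)$ | $\Omega(d)$ |
| $\mathtt{POINT}_d$ | Halfspaces | $\Theta(d)$ |
| | Functions of $t\ge2$ halfspaces | $\Theta(\log(2+\sqrt d/t))$ |
| | Circuits of constant depth $r\ge2$ with $s\ge d^2$ gates | $\Theta(1+d/\log^{r-1}s)$ |
| | De Morgan formulas with $d\le L\le d^2$ leaves | $d^2/L$, up to $(\log d)^{O(1)}$ |

#### 1.1.1 The VC-dimension of the hypothesis class

Beimel et al. (2014) learn points using only $O(d)$ hypotheses, and hence with VC-dimension $O(\log d)$. More generally, a class that is privately learnable from $m$ samples is learnable from $O(m+\log d)$ samples using $2^{O(m+\log d)}$ hypotheses (Beimel et al. 2013). Thus VC-dimension $O(m+\log d)$ always suffices.

We prove that the term $m$ is necessary, even for concept classes of VC-dimension two (Theorem 3.3). Moreover, below that dimension improper learning saves at most a constant factor over the generic bound $O(\log|\mathcal C|)$.

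This also happens for a natural class. Paths on $k$ vertices in a Ramanujan graph of large girth have VC-dimension at most two and private sample complexity $\Theta(k)$. A learner that uses $m$ samples, where $m$ is at most a small constant times $d$, needs a hypothesis class of VC-dimension
$$\Omega\big(k/\log(2+m/k)\big)$$
(Theorem 3.7). Here $k$ can be $d^{1-o(1)}$.

#### 1.1.2 The computational complexity of a hypothesis

A private learner for points with $m$ samples has a possible output that is sensitive to most coordinates on a $2^{-O(m)}$ fraction of the cube. Our lower bounds for halfspaces and constant-depth circuits follow by combining this observation with known theorems. In particular, polynomial-size constant-depth hypotheses save only a polylogarithmic factor over proper learning.

For formulas we prove the required tail bound: a formula with $L$ leaves has sensitivity at least $7d/8$ on at most a $2\cdot 2^{-d^2/(L(\log d)^{O(1)})}$ fraction of its inputs (Theorem 4.10).

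### 1.2 Related work

Beimel et al. (2013) characterized pure private sample complexity by probabilistic representations. Lemmas 2.3 and 2.4 are versions of their argument. Feldman and Xiao (2015) related this measure to one-way communication and separated it from VC-dimension. Their separation concerns the number of samples needed with unrestricted hypotheses. We ask which hypotheses are needed to approach that number.

The closest structural results that we know are the bounds of Beimel et al. (2014) on weight and on switching points, and the bound of Balcer and Vadhan (2018) for sparse histograms. Bun and Zhandry (2016) and Bun et al. (2024) prove computational hardness of private learning under cryptographic assumptions.

Approximate privacy behaves differently. There, proper learning is possible with a number of samples polynomial in the Littlestone dimension (Ghazi et al. 2021). See Stemmer and Tsfadia (2026) for recent lower bounds in that model.

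The VC bound for unique shortest paths is known (Abraham et al. 2011). Our lower bound for paths combines chaining (Dudley 1978) with an expander-walk estimate in the style of Ajtai et al. (1987).

For formulas, we use the decomposition idea of Impagliazzo et al. (2012) and the shrinkage theorem of Tal (2014). We apply Shearer's inequality as in Gavinsky et al. (2015). Iterated shrinkage was used earlier for average-case lower bounds (Komargodski et al. 2013) and for Fourier tails (Impagliazzo and Kabanets 2014).

### 1.3 Questions for future exploration

Two gaps remain. We do not know whether the polylogarithmic factor for formulas can be removed. We also do not know whether the factor $\log(2+m/k)$ is necessary for paths. It is absent for the non-explicit class of Theorem 3.3.

### 1.4 Organization

Section 2 relates private learners to distributions over hypotheses. Section 3 proves the bounds on VC-dimension. Section 4 proves the bounds for point functions.

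## 2 Preliminaries

**Notation** Logarithms are to base two, domains are finite, and $d$ is sufficiently large. We identify a Boolean function with the set that it accepts. The *density* of a set is the fraction of the domain that it contains.

### 2.1 Private learning

Fix $0<\epsilon\le1$. An algorithm is *$\epsilon$-differentially private* if replacing one input record changes the probability of any output event by a factor of at most $e^\epsilon$. The error of $h$ for a concept $c$ and a distribution $\mathcal D$ is $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. We call $h$ *good* for $(c,\mathcal D)$ if this error is at most $1/16$.

**Definition 2.1** A *private learner for $\mathcal C$ using $\mathcal H$* is an $\epsilon$-differentially private algorithm with outputs in $\mathcal H$ and the following guarantee. For every $c\in\mathcal C$ and every $\mathcal D$, given $m$ independent examples from $\mathcal D$ labeled by $c$, it outputs a good hypothesis with probability at least $3/4$. We write $m(\mathcal C,\mathcal H)$ for the least such $m$.

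**Theorem 2.2** (Kasiviswanathan et al. 2011) *For every finite class $\mathcal F$ there is an $\epsilon$-differentially private algorithm with outputs in $\mathcal F$ that uses $O(\log(2|\mathcal F|)/\epsilon)$ samples. If some member of $\mathcal F$ has error at most $1/32$, its output is good with probability at least $7/8$.*

### 2.2 Learners and distributions over hypotheses

**Lemma 2.3** *Suppose that a distribution $\nu$ on $\mathcal H$ gives mass at least $\theta$ to the hypotheses of error at most $1/32$, for every $c\in\mathcal C$ and every $\mathcal D$. Then $m(\mathcal C,\mathcal H)=O(\log(2/\theta)/\epsilon)$.*

*Proof* Draw $\lceil3/\theta\rceil$ hypotheses from $\nu$. One of them has error at most $1/32$, except with probability $e^{-3}<1/8$. Apply Theorem 2.2 to this list. □

**Lemma 2.4** *Suppose that $|\mathcal C|\ge2$ and that $\mathcal C$ has a private learner using $\mathcal H$ with $m$ samples.*

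1. *We have $\epsilon m\ge\ln3$.*
2. *Some distribution $\nu$ on $\mathcal H$ gives mass at least $\frac34e^{-\epsilon m}$ to the good hypotheses of every pair $(c,\mathcal D)$.*
3. *For every distribution over pairs $(c,\mathcal D)$, some $\mathcal F\subseteq\mathcal H$ of size at most $3e^{\epsilon m}$ contains a good hypothesis for at least half of the pairs.*

*Proof* The output distributions on any two databases of size $m$ are within a factor $e^{\epsilon m}$ of each other.

For (1), concentrate $\mathcal D$ on a point where two concepts disagree. Their sets of good hypotheses are disjoint, so $3/4\le e^{\epsilon m}/4$. For (2), let $\nu$ be the output distribution on any fixed database.

For (3), draw $\lceil2e^{\epsilon m}\rceil$ hypotheses from $\nu$. If the learner succeeds on a pair with probability $u$, the list contains a good hypothesis for it with probability at least $1-e^{-2u}\ge0.8u$. The average over pairs is at least $0.6$, so a suitable list exists. □

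By (1), a bound $\epsilon m\ge f-O(1)$ with $f\ge0$ implies $\epsilon m=\Omega(1+f)$. We use this without further mention.

## 3 VC-dimension of concepts vs. VC-dimension of hypotheses

In this section the domain has size $N=2^d$, every concept has exactly $k$ points, and $k/N\le0.005$. We start with an upper bound.

**Lemma 3.1** *If $\log|\mathcal C|=O(d)$, there is a class $\mathcal H$ of VC-dimension $O(k+\log d)$ with $m(\mathcal C,\mathcal H)=O(k/\epsilon)$.*

*Proof* Choose independent random maps $\varphi_1,\dots,\varphi_n$ from the domain to $\{1,\dots,128k\}$. For $x\notin c$, the event $\varphi_i(x)\in\varphi_i(c)$ has probability at most $1/128$. By the Chernoff bound and a union bound, we can fix $n=O(d)$ maps so that, for every such pair $(c,x)$, the event holds for at most $n/64$ indices.

Let $\mathcal H$ consist of all sets $\varphi_i^{-1}(B)$. Its VC-dimension is at most $\log|\mathcal H|\le128k+\log n$.

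For any $(c,\mathcal D)$, the error of $\varphi_i^{-1}(\varphi_i(c))$, averaged over $i$, is at most $1/64$. It is therefore at most $1/32$ for half of the indices. Apply Lemma 2.3 with uniform $(i,B)$ and $\theta=2^{-128k-1}$. □

Call a set *thin* if its density is at most $0.13$. A family *covers* a sequence of $k$ points if one of its members contains at least $7k/8$ entries of the sequence.

**Lemma 3.2** *If $\mathcal C$ has a private learner using $\mathcal H$ with $m$ samples, then some family $\mathcal F\subseteq\mathcal H$ of at most $3e^{\epsilon m}$ thin sets covers at least half of the concepts.*

*Proof* Let $\mathcal D_c$ be the equal mixture of the uniform distribution on $c$ and the uniform distribution on the domain. A good hypothesis for $(c,\mathcal D_c)$ misses at most $k/8$ points of $c$ and has density at most $1/8+k/N\le0.13$. Apply Lemma 2.4(3) with uniform $c$, and discard the members that are not thin. □

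### 3.1 An optimal separation

A family of thin sets with small VC-dimension rarely covers $k$ independent points. We choose enough random concepts that every short list of hypotheses sees them as independent points. We choose few enough that two points determine a concept.

**Theorem 3.3** *There is an absolute constant $\kappa>0$ such that, for all large $d$ and $\log d\le k\le d$, some class $\mathcal C$ over a domain of size $2^d$ has the following properties.*

1. *Its VC-dimension is at most two, and $\log|\mathcal C|=O(d)$.*
2. *It has a private learner with $O(k/\epsilon)$ samples whose hypothesis class has VC-dimension $O(k)$.*
3. *Every private learner for it with at most $d/(10\epsilon)$ samples has a hypothesis class of VC-dimension greater than $\kappa k$.*

*Proof* Call a family *simple* if it consists of at most $N^{1/4}$ thin sets and has VC-dimension at most $\kappa k$. By uniform convergence (Vapnik and Chervonenkis 1971), for small enough $\kappa$, a fixed simple family covers a uniformly random $k$-tuple with probability at most $1/8$.

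Draw $M=\lceil N^{3/2}\rceil$ independent uniform $k$-tuples. By Hoeffding's inequality, a fixed simple family covers more than $M/4$ of them with probability at most $e^{-M/32}$. There are at most $2^{N^{5/4}}$ nonempty simple families. Hence, with probability $1-o(1)$, none of them covers more than $M/4$ tuples.

Delete each tuple that has a repeated entry or shares two points with another tuple. The expected fraction deleted is at most $k^2/N+Mk^4/N^2=o(1)$. We can therefore fix an outcome in which at least $3M/4$ tuples remain and no simple family covers more than $M/4$. Let $\mathcal C$ be the class of remaining sets.

Shattering three points requires two distinct concepts that share two points. This proves (1), and Lemma 3.1 gives (2).

For (3), the family given by Lemma 3.2 has size at most $3e^{d/10}\le N^{1/4}$ and covers half of $\mathcal C$. A simple family covers at most a third of $\mathcal C$. Thus its VC-dimension exceeds $\kappa k$. □

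### 3.2 An explicit separation for paths

We use the graphs of Lubotzky et al. (1988). Let $\ell,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt\ell$ and $\ell$ is a square modulo $q$. Their graph is $(\ell+1)$-regular, has $N=q(q^2-1)/2$ vertices, and has girth at least $2\log_\ell q$. On functions of mean zero, its random-walk operator has norm at most $\lambda=2/\sqrt\ell$.

Given $k\ge2$ and a prime $\ell\equiv1\pmod4$ larger than an absolute constant, let $q$ be the least prime congruent to $1$ modulo $4\ell^k$. By quadratic reciprocity, $\ell$ is a square modulo $q$. The girth exceeds $2k$, and Linnik's theorem on the least prime in a progression gives
$$d=\log N=\Theta(k\log\ell).$$

**Definition 3.4** The class $\mathtt{PATH}_{k,\ell}$ consists of the vertex sets of the $k$-vertex paths in this graph.

**Proposition 3.5** *The class $\mathtt{PATH}_{k,\ell}$ has VC-dimension at most two and proper private sample complexity $\Theta(d/\epsilon)$.*

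*Proof* Two vertices are joined by at most one path with fewer than $k$ edges. If $x,y,z$ occur in this order on a concept, every concept containing $x$ and $z$ therefore contains $y$. So no three points are shattered.

The class has $2^{\Theta(d)}$ members, and Theorem 2.2 gives the upper bound. Under the uniform distribution on the two endpoints of a path, that path is the only good concept. Lemma 2.4(2) now gives $\frac34e^{-\epsilon m}|\mathtt{PATH}_{k,\ell}|\le1$. □

**Lemma 3.6** *Let $S$ have density $a$, where $\sqrt a+\lambda\le1$, and let $t>0$. A stationary random walk $x_1,\dots,x_k$ visits $S$ at least $t$ times with probability at most $\binom{k}{\lceil t\rceil}(\sqrt a+\lambda)^t$.*

*Proof* Work in $L^2$ of the uniform measure. Let $W$ be the walk operator, $E$ the projection onto constants, and $P$ multiplication by the indicator of $S$. For $j\ge1$,
$$\|PW^j\|\le\|PE\|+\|W^j-E\|\le\sqrt a+\lambda.$$
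The probability of visiting $S$ at $\lceil t\rceil$ specified times has the form $\langle\mathbf1,PW^{j_1}\cdots PW^{j_{\lceil t\rceil}}\mathbf1\rangle$. Multiply the norms and sum over the choices of times. □

The vertices of a path are far from independent, so uniform convergence does not apply. We instead approximate each hypothesis at a sequence of scales. The VC-dimension bounds the number of approximations at each scale, and privacy bounds the number of scales.

**Theorem 3.7** *There is an absolute constant $\kappa'>0$ with the following property. If a private learner for $\mathtt{PATH}_{k,\ell}$ uses $m\le\kappa'd/\epsilon$ samples, then its hypothesis class has VC-dimension*
$$v=\Omega\left(\frac{k}{\log(2+\epsilon m/k)}\right).$$
*In addition, every private learner for this class uses $\Omega(k/\epsilon)$ samples.*

*Proof* Let $\mathcal F$ be given by Lemma 3.2. A uniformly random directed path is a non-backtracking walk. Each such walk is at most $(1+1/\ell)^k\le2^{k/20}$ times as likely as it is under the stationary random walk. From now on, probabilities refer to the stationary walk, so
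$$\Pr[\mathcal F\text{ covers the walk}]\ge\tfrac12\,2^{-k/20}.\tag{1}$$

We may assume $\lambda\le0.01$. For a thin set $S$, Lemma 3.6 gives
$$\Pr[\text{at least }3k/4\text{ visits to }S]\le2^{0.82k}(0.38)^{3k/4}\le2^{-k/5}.\tag{2}$$
Inequalities (1) and (2) imply $|\mathcal F|\ge\frac12 2^{3k/20}$, which proves the last assertion.

*The scales.* Let $J\ge0$ be the least integer with $2^Jk\ge\log|\mathcal F|$. Then $2^J=O(1+\epsilon m/k)$. Set
$$\eta_j=2^{-1000\cdot2^j},\qquad 0\le j\le J.$$
Since $\epsilon m/k=O(\kappa'\log\ell)$, taking $\kappa'$ small and $\ell$ large ensures $\lambda\le\sqrt{\eta_J}$. For a set $S$ of density $a\le2\eta_j$ we then have $\sqrt a+\lambda\le\eta_j^{1/3}$, and hence
$$\Pr[\text{at least }t\text{ visits to }S]\le2^k\eta_j^{t/3}.\tag{3}$$

Measure the distance between sets by the density of their symmetric difference. By Haussler (1995), a family of VC-dimension at most $v$ has an $\eta$-cover consisting of at most $e(v+1)(2e/\eta)^v$ of its members. A learner needs more than one hypothesis, so $v\ge1$. Thus $\mathcal F$ has an $\eta_j$-cover $\mathcal F_j\subseteq\mathcal F$ of size at most $\eta_j^{-2v}$. For $h\in\mathcal F$, let $h_j$ be a nearest member of $\mathcal F_j$.

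*The intermediate differences.* For $j<J$, there are at most $\eta_j^{-6v}$ sets $h_j\triangle h_{j+1}$, each of density at most $2\eta_j$. Put $t_j=21v+2^{-j}k/64$. By (3), the probability that one of these sets is visited at least $t_j$ times is at most
$$\eta_j^{-6v}\,2^k\,\eta_j^{7v}\,2^{-1000k/192}\le\eta_j2^{-4k}.$$
The sum of these bounds over $j$ is at most $2^{-4k}$.

*The last difference.* There are at most $|\mathcal F|\le2^{2^Jk}$ sets $h\triangle h_J$. By (3), the probability that one of them is visited at least $k/32$ times is at most
$$2^{2^Jk}\,2^k\,2^{-1000\cdot2^Jk/96}\le2^{-8k}.$$

*Combining the scales.* Assume for contradiction that $v(J+1)\le k/20000$. Outside the events just bounded, every set $h\triangle h_0$ is visited at most
$$\sum_{j<J}t_j+k/32\le21vJ+k/16\le k/8$$
times. In that case, if $\mathcal F$ covers the walk, some member of $\mathcal F_0$ is visited at least $3k/4$ times. By (2), this has probability at most $2^{2000v}2^{-k/5}\le2^{-k/10}$.

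Altogether, $\mathcal F$ covers the walk with probability at most $3\cdot2^{-k/10}$. Our assumption forces $k\ge20000$, so this contradicts (1). Hence $v>k/(20000(J+1))$, where $J+1=O(\log(2+\epsilon m/k))$. □

Lemma 3.1 and Theorem 3.7 give the following separation.

**Corollary 3.8** *Suppose that $\log d\le k=o(d)$. The class $\mathtt{PATH}_{k,\ell}$ has VC-dimension at most two and private sample complexity $\Theta(k/\epsilon)$. A hypothesis class of VC-dimension $\Theta(k)$ is necessary and sufficient to attain this sample complexity.*

For example, $\log\ell=\Theta(\log k)$ gives $k=\Theta(d/\log d)$. Every learner with $o(d/\epsilon)$ samples then needs VC-dimension $\Omega(d/(\log d\,\log\log d))$.

*Remark 3.9* The proof of Lemma 2.4(3) uses only the average success probability. Theorems 3.3(3) and 3.7 therefore also hold for a learner that first draws its hypothesis class independently of the data, as with random features, and is private for each draw. It suffices to fix a draw whose average success probability is at least $3/4$.

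## 4 Private learning of points with simple hypotheses

Let $\mathtt{POINT}_d$ be the class of singletons in $\{0,1\}^d$. The *sensitivity* of $h$ at $x$ is the number of coordinates whose flip changes $h(x)$. Call $x$ a *peak* of $h$ if $h(x)=1$ and the sensitivity of $h$ at $x$ is at least $7d/8$.

**Lemma 4.1** *If $\mathtt{POINT}_d$ has a private learner using $\mathcal H$ with $m$ samples, then the peaks of some $h\in\mathcal H$ have density at least $\frac34e^{-\epsilon m}$.*

*Proof* For the target $\{x\}$, put mass $1/2$ on $x$ and mass $1/(2d)$ on each neighbor of $x$. Every good hypothesis has a peak at $x$. Apply Lemma 2.4(2) and average over $x$. □

The upper bounds for circuits and formulas use one construction.

**Lemma 4.2** *Let $1\le w\le d$ and $g=\lceil d/w\rceil$. Then $\mathtt{POINT}_d$ has a private learner with $O(g/\epsilon)$ samples whose hypotheses are conjunctions of $6g$ parity constraints, each on at most $w$ variables.*

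*Proof* Split the coordinates into $g$ blocks of size at most $w$. In each block choose six uniformly random parities, and require them to take uniformly random values.

The target point satisfies all constraints with probability $2^{-6g}$, whichever parities were chosen. Conditioned on this event, each other point satisfies them with probability at most $1/64$. By Markov's inequality, Lemma 2.3 applies with $\theta=2^{-6g-1}$. □

### 4.1 Halfspaces

Let $\mathcal T_t$ be the class of arbitrary Boolean functions of $t$ halfspaces. It contains every threshold network in which only $t$ units read the input.

**Theorem 4.3** *We have $m(\mathtt{POINT}_d,\mathcal T_1)=\Theta(d/\epsilon)$. For $t\ge2$,*
$$m(\mathtt{POINT}_d,\mathcal T_t)=\Theta\big(\log(2+\sqrt d/t)/\epsilon\big).$$

*Proof* Points are halfspaces, so Theorem 2.2 gives the upper bound for $t=1$. A peak of a halfspace takes the value favored by the sign of the weight in at least $7d/8$ coordinates. By Hoeffding's inequality, such inputs have density at most $e^{-9d/32}$. Lemma 4.1 gives the lower bound.

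A halfspace has average sensitivity at most $\sqrt d$, so a member of $\mathcal T_t$ has average sensitivity at most $t\sqrt d$. Its peaks have density at most $8t/(7\sqrt d)$. Lemma 4.1 gives the lower bound for $t\ge2$.

For the upper bound, let $z$ be a standard Gaussian vector. Cover $[-10\sqrt d,10\sqrt d]$ by $Z=O(\sqrt d)$ disjoint intervals of length $1/256$. Color the intervals independently and uniformly with $K=\max\{256,\lceil100Z/t\rceil\}$ colors, and select a uniform color. Let $h$ accept $y$ if $\langle z,y\rangle$ lies in an interval of that color. If the color has more than $\lfloor t/2\rfloor$ intervals, replace $h$ by zero. Then $h\in\mathcal T_t$.

Fix a target $\{x\}$ and a distribution. We bound three failure probabilities.

- The value $\langle z,x\rangle$ lies outside the intervals with probability at most $0.01$.
- At least $\lfloor t/2\rfloor$ other intervals share the color of $x$ with probability at most $(t/100)/\lfloor t/2\rfloor\le0.03$.
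- Each $y\ne x$ receives the color of $x$ with probability at most $1/256+1/K\le1/128$, since $\langle z,x-y\rangle$ is Gaussian with variance at least one. These points therefore have total mass above $1/32$ with probability at most $1/4$.

The color of $x$ is selected with probability $1/K$. Hence Lemma 2.3 applies with $\theta=1/(2K)$. □

*Remark 4.4* For $t=2$ these hypotheses are slabs, which are polynomial threshold functions of degree two. For any fixed degree, such functions have average sensitivity at most $\sqrt d(\log d)^{O(1)}$ (Kane 2014). Thus the sample complexity is $\Theta(\log d/\epsilon)$ for every fixed degree at least two.

### 4.2 Constant-depth circuits

Let $\mathcal A_{r,s}$ be the class of depth-$r$ circuits with at most $s$ unbounded fan-in AND and OR gates, with negations at the inputs. The random restriction $R_p$ leaves each variable free with probability $p$ and otherwise fixes it uniformly.

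We use the following form of the switching lemma (Håstad 2014; Rossman 2017; see also Harsha et al. 2023). For constant $r\ge2$ there is $\Lambda=O(\log^{r-1}s)$, with $\Lambda\ge1$, such that every $h\in\mathcal A_{r,s}$ satisfies
$$\Pr[h|_{R_p}\text{ has decision-tree depth at least }t]\le(p\Lambda)^t.\tag{4}$$

**Theorem 4.5** *For constant $r\ge2$ and $s\ge d^2$,*
$$m(\mathtt{POINT}_d,\mathcal A_{r,s})=\Theta\big((1+d/\log^{r-1}s)/\epsilon\big).$$

*Proof* Put $u=\lfloor(\log s)/3\rfloor$ and $w=\min\{d,u^{r-1}\}$. A parity of at most $w$ variables is a depth-$(r-1)$ tree of parities of fan-in at most $u$. Writing its layers alternately as CNFs and DNFs gives a depth-$r$ circuit with $O(w2^u)$ gates and an AND at the top. The hypotheses of Lemma 4.2 thus have depth $r$ and $O(d2^u)\le s$ gates. This proves the upper bound.

For the lower bound, put $p=1/(2\Lambda)$ and $t=\lfloor7pd/8\rfloor$. Generate $R_p$ by choosing a uniform $x$ and an independent set of free coordinates. If $x$ is a peak, at least $t$ of its sensitive coordinates are free with probability at least $1/2$. In that event, the restricted function has decision-tree depth at least $t$. By (4), peaks have density at most $2^{1-t}$. Apply Lemma 4.1. □

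### 4.3 De Morgan formulas

A De Morgan formula has binary AND and OR gates and literals at its leaves. Let $L(f)$ be the least number of leaves in a formula for $f$, where constants have size zero. Tal (2014), sharpening Håstad (1998), proved
$$\mathbb E\,L(f|_{R_p})=O\big(p^2L(f)+p\sqrt{L(f)}\big).\tag{5}$$

Peaks may be exponentially rare, so we need shrinkage when the fixed values come from a random peak. We cut the formula into pieces small enough that a random peak looks almost uniform to a typical piece.

**Lemma 4.6** *Let $1\le b<L$. A formula with $L$ leaves is equivalent to an AND/OR combination of at most $8L/b$ pieces, each used once. Every piece is a formula with at most $2b$ leaves, and every original leaf occurs in at most two pieces.*

*Proof* Call a node heavy if it has more than $b$ leaves below it. At most $L/b$ heavy nodes have no heavy child. Make their children pieces. Fewer than $L/b$ nodes have two heavy children.

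The other heavy nodes form at most $2L/b$ chains. Split each chain into segments whose light children have at most $2b$ leaves in total, and at least $b$ leaves except in the last segment. There are at most $3L/b$ segments.

A segment computes a function $\Phi(y)$ that is monotone in the value $y$ of the heavy node below it. Replace it by $\Phi(0)\vee(\Phi(1)\wedge y)$, and make $\Phi(0)$ and $\Phi(1)$ pieces. □

Call a function of $n$ variables *$(\sigma,\mu)$-sensitive* if it has sensitivity at least $\sigma n$ on a set of density at least $2^{-\mu}$. Such a function has $L(f)\ge\sigma n$.

**Lemma 4.7** *There is an absolute constant $A$ with the following property. Let $f$ be a $(\sigma,\mu)$-sensitive function of $n$ variables, with $\sigma\ge1/2$ and $\mu\ge1$. Suppose that $0<p,\gamma\le1/4$ and $p^4\gamma^2n\ge A\mu$. Then there is a $(\sigma-3\gamma,\mu+4)$-sensitive function $f'$ of $n'$ variables such that*
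$$pn/2\le n'\le2pn,\qquad L(f')\le Ap^2L(f).$$

*Proof* Take a formula with $L=L(f)$ leaves. Fewer than $\gamma n$ variables occur more than $L/(\gamma n)$ times. Fix them so as to maximize the density of the given set of sensitive inputs, and retain them as dummy variables. The resulting function $g$ has sensitivity at least $(\sigma-\gamma)n$ on a set $P$ of density at least $2^{-\mu}$.

The formula for $g$ has at least $n/4>p^{-2}$ leaves. Apply Lemma 4.6 with $b=p^{-2}$. We obtain at most $8p^2L$ pieces $g_i$, and each variable occurs in at most $2L/(\gamma n)$ of them.

Let $X$ be uniform on $P$. Independently, let $B$ contain each coordinate with probability $p$. Let $\rho$ fix the coordinates outside $B$ according to $X$.

**Claim 4.8** $\mathbb E\,L(g|_\rho)=O(p^2L)$, *with a constant independent of $A\ge1$.*

To prove the claim, let $S_i$ be the set of variables of $g_i$, and put $\delta_i=|S_i|-H(X_{S_i})$, where $H$ is entropy. Shearer's inequality gives
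$$\sum_i\delta_i\le\frac{2L}{\gamma n}\,(n-H(X))\le\frac{2L\mu}{\gamma n}\le2p^4L.$$
By Pinsker's inequality, $X_{S_i}$ is within total variation distance $\sqrt{\delta_i}$ of uniform.

For fixed $B$, the size $L(g_i|_\rho)$ is at most the number of leaves of $g_i$ with variables in $B$. This number has expectation at most $2/p$. If $X$ were uniform, (5) would give $\mathbb E\,L(g_i|_\rho)=O(1)$. Therefore
$$\mathbb E\,L(g_i|_\rho)\le O(1)+2\sqrt{\delta_i}/p\le O(1)+\delta_i/p^2.$$
Since $L(g|_\rho)\le\sum_iL(g_i|_\rho)$, the claim follows by summation.

**Claim 4.9** *If $A\ge32$, then with probability at least $3/4$, the size of $B$ is within $\gamma pn$ of $pn$ and $g|_\rho$ is $(\sigma-3\gamma,\mu+4)$-sensitive.*

For each fixed $B$, the subcubes in which $P$ has density below $2^{-\mu}/8$ contain at most $1/8$ of $P$. Thus $\rho$ selects such a subcube with probability at most $1/8$.

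Let $\mathcal E$ be the event that $|B|$ is within $\gamma pn$ of $pn$, and that $B$ contains at least $(\sigma-2\gamma)pn$ sensitive coordinates of $g$ at $X$. By Chebyshev's inequality, $\mathcal E$ fails with probability at most $2/(\gamma^2pn)\le1/16$. Hence $\Pr[\mathcal E\mid\rho]\ge1/2$, except with probability at most $1/8$ over $\rho$.

Given $\rho$, the point $X$ is uniform on the part of $P$ in the subcube. Outside the two exceptional events, a $2^{-\mu-4}$ fraction of the subcube therefore has sensitivity at least
$$(\sigma-2\gamma)pn\ge\frac{\sigma-2\gamma}{1+\gamma}|B|\ge(\sigma-3\gamma)|B|.$$
This proves the second claim.

For large enough $A$, Claim 4.8 and Markov's inequality give $L(g|_\rho)\le Ap^2L$ with probability at least $1/2$. Some $\rho$ satisfies both conclusions, and we take $f'=g|_\rho$. □

**Theorem 4.10** *If $\mu\ge1$ and $f$ is a $(7/8,\mu)$-sensitive function of $d$ variables, then*
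$$L(f)\ge\frac{d^2}{\mu(\log d)^{O(1)}}.$$

*Proof* Put $\gamma=1/\log d$ and $n_*=A(\mu+\log d)/\gamma^2$. Start with $f_0=f$ and $n_0=d$. While $n_j\ge256n_*$, apply Lemma 4.7 with $p=(n_*/n_j)^{1/4}$ to obtain $f_{j+1}$ on $n_{j+1}$ variables. We have
$$n_{j+1}/n_*\le2(n_j/n_*)^{3/4}\le(n_j/n_*)^{7/8},$$
so there are $T=O(\log\log d)$ steps. For large $d$, we have $7/8-3\gamma T\ge1/2$ and $\mu+4T\le\mu+\log d$. Thus the lemma applies at every step.

Each step gives $L(f_{j+1})\le4A(n_{j+1}/n_j)^2L(f_j)$. Consequently,
$$n_T/2\le L(f_T)\le(4A)^T(n_T/d)^2L(f).$$
The theorem follows because $(4A)^T=(\log d)^{O(1)}$ and $n_T<256n_*=O(\mu\log^3d)$. □

**Theorem 4.11** *Let $\mathcal L_L$ be the class of De Morgan formulas with at most $L$ leaves, where $d\le L\le d^2$. Then*
$$\frac{d^2}{\epsilon L(\log d)^{O(1)}}\le m(\mathtt{POINT}_d,\mathcal L_L)\le O\left(\frac{d^2}{\epsilon L}\right).$$

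*Proof* By Lemma 4.1, a learner with $m$ samples has a $(7/8,O(\epsilon m))$-sensitive hypothesis. Theorem 4.10 gives the lower bound.

A parity of $w$ variables has a formula with $O(w^2)$ leaves, so the hypotheses of Lemma 4.2 have $O(dw)$ leaves. If $L/d$ exceeds a sufficiently large constant, take $w=\Theta(L/d)$. Otherwise, apply Theorem 2.2 to $\mathtt{POINT}_d$ itself, whose members have $d$ leaves. □
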